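\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\grad}{\mathtt{grad}\,}
\renewcommand{\hat}{\widehat}

\title{Kernel Smoothing with Directional Data:\\ A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
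\maketitle

\begin{abstract}
Mode seeking on a (hyper)sphere relies on the gradient and Hessian of the directional kernel density estimator (KDE). We give a short, self-contained proof of their pointwise and uniform convergence rates, which are due to Zhang and Chen (2021). Every geodesic is an orbit of a rotation group, and smoothing commutes with rotations. Hence the bias of a derivative is the ordinary smoothing bias of another function. Uniformity then takes one symmetrization and one finite cover. We also show that the original statement needs a correction. The $O(h^2)$ bias of the Hessian can fail for a three times continuously differentiable density. We prove it under the fourth-order Taylor remainder that the original argument uses implicitly, and we obtain $o(h)$ without that remainder.
\end{abstract}

\section{Introduction}

Directional data are samples from the unit sphere $\Omega_q=\{\bx\in\R^{q+1}:\norm{\bx}_2=1\}$, $q\geq1$. Epicenters on Earth and positions in the sky are typical examples. The local modes of the underlying density $f$ summarize such a sample, and they can be estimated by climbing a KDE $\hat f_h$ with the mean shift algorithm. To justify this procedure, one needs to know how fast the derivatives of $\hat f_h$ approach those of $f$.

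The central statistical result of \citet{ZC2021} answers this question. For sample size $n$ and bandwidth $h$, the errors in the Riemannian gradient ($m=1$) and Hessian ($m=2$) are
\[
O(h^2)+O_P\left(\sqrt{\frac{1}{nh^{q+2m}}}\right)
\]
at a fixed point (their Theorem 2). The same holds uniformly with a factor $|\log h|$ under the root (their Theorem 4).

The proof of this result is long. It integrates a third-order Taylor expansion of $f$ term by term against the derivatives of the kernel, using spherical moments up to degree five and repeated integration by parts. For the Hessian, terms of order $h^{-2}$ have to be computed exactly and cancelled. The uniform rate further rests on the argument of \citet{GG2002}, and thus on chaining and Talagrand's inequality. In this paper, the cancellations come from one change of variables, and no integral has to be evaluated exactly.

\medskip\noindent\textbf{\emph{Notation}.}
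The surface measure on $\Omega_q$ is $\omega_q$ and its total mass is $\bar\omega_q$, with $\bar\omega_0=2$. We write $Pg=\int gf\,d\omega_q$ and $P_ng=\frac1n\sum_{i=1}^n g(\bX_i)$. The largest absolute entry of a vector or matrix is $\norm{\cdot}_{\max}$. Positive constants $c,C$ may change from line to line. They depend only on $q$, $f$, and the kernel. The bandwidth $h=h_n\leq1$ is deterministic and is always taken sufficiently small.

\medskip\noindent\textbf{\emph{Main results}.}
\begin{enumerate}
\item We prove the pointwise and uniform rates (Theorems~\ref{thm:pw} and~\ref{thm:unif}) by calculus and elementary probability. No result from the literature on directional data or empirical processes is invoked.
\item We show that the Hessian rate is false under the smoothness condition printed in \citet{ZC2021} (Proposition~\ref{prop:counter}). This rate is therefore proved under the remainder bound that their proof uses. The other assertions of their two theorems are proved under the printed conditions.
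\item We find that the uniform rates for the density and its gradient need no Vapnik--Chervonenkis (VC) condition (Remark~\ref{rem:noVC}).
\end{enumerate}

\noindent\textbf{\emph{Related work}.}
The directional KDE was studied by \citet{HWC1987} and \citet{BRZ1988}, and \citet{Klemela2000} analyzed other estimators of the derivatives. Apart from \citet{ZC2021}, the closest work is \citet[Theorem~5.1]{BP2026}, who obtain gradient and Hessian bounds on compact submanifolds by expanding the exponential map. Their geometry is more general, but they assume a Gaussian kernel and a positive density. Their Hessian bias bound depends on four derivatives of the density, in agreement with our correction.

Our tools are known individually. The commutation of zonal operators with infinitesimal rotations is classical, and it is used in approximation theory to approximate a function together with its angular derivatives; see \citet{DX2011}. It does not extend to componentwise smoothing of the gradient, and \citet{Aluie2019} restores commutation on $\Omega_2$ by means of vector and tensor harmonics. We avoid this obstacle by choosing a separate rotation for each point and direction. Reading off a bias from the first two moments of the kernel is also standard; see, for instance, \citet{KS2015}.

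Our deviation bound (Lemma~\ref{lem:dev}) is a form of the ratio inequalities of \citet{Haussler1992} and \citet{Pollard1995}. Covers at a single scale were already applied to KDEs by \citet[Chapter~II]{Pollard1984}. We prove the bound by symmetrization with an offset, in the manner of \citet{LRS2015}. A closely related argument for VC-subgraph classes, with an application to KDEs on the line, is given by \citet{Portier2026}. What we contribute is the resulting short proof and the counterexample.

\medskip\noindent\textbf{\emph{Outline}.}
Section~\ref{sec:prelim} defines the estimator and describes derivatives on $\Omega_q$ through rotations. Section~\ref{sec:rates} gives the assumptions and results. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Kernel Density Estimation on a Sphere}

Given independent observations $\bX_1,\dots,\bX_n$ with density $f$ on $\Omega_q$ and a kernel $L\geq0$, the directional KDE is
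\[
\hat f_h(\bx)=\frac{c_h}{n}\sum_{i=1}^nL\left(\frac{1-\bx^T\bX_i}{h^2}\right),
\qquad
c_h^{-1}=\int_{\Omega_q}L\left(\frac{1-\bx^T\by}{h^2}\right)\omega_q(d\by).
\]
The constant $c_h$ does not depend on $\bx$. The mean of $\hat f_h$ is $S_hf$, where
\[
S_h\phi(\bx)=c_h\int_{\Omega_q}L\left(\frac{1-\bx^T\by}{h^2}\right)\phi(\by)\,\omega_q(d\by).
\]

\subsection{Gradient and Hessian through Rotations}

Throughout, $\bx\in\Omega_q$ and $\bv$ is a unit vector orthogonal to $\bx$. Let $R_t=\exp\left[t(\bv\bx^T-\bx\bv^T)\right]$ be the rotation by angle $t$ in their plane. Then $R_t\bx=\bx\cos t+\bv\sin t$ is the geodesic from $\bx$ in the direction $\bv$. Put
\[
\partial_{\bv}^m\phi(\bx)=\frac{d^m}{dt^m}\phi(R_t\bx)\Big|_{t=0},\qquad m=0,1,2.
\]
The Riemannian gradient $\grad\phi(\bx)$ is a tangent vector, and the Riemannian Hessian $\cH\phi(\bx)$ is a symmetric matrix that annihilates $\bx$. They are determined by
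\[
\bv^T\grad\phi(\bx)=\partial_{\bv}\phi(\bx),\qquad \bv^T\cH\phi(\bx)\bv=\partial_{\bv}^2\phi(\bx).
\]
Write $\cD^0\phi=\phi$, $\cD^1\phi=\grad\phi$, and $\cD^2\phi=\cH\phi$. Let $V_{\bx}$ consist of an orthonormal basis $\bm e_1,\dots,\bm e_q$ of the tangent space and the vectors $(\bm e_i+\bm e_j)/\sqrt2$, $i<j$. By polarization,
\begin{equation}
\label{eq:polar}
\norm{\cD^m\phi(\bx)}_{\max}\leq C\max_{\bv\in V_{\bx}}\left|\partial_{\bv}^m\phi(\bx)\right|.
\end{equation}
It therefore suffices to study scalar derivatives along geodesics.

\section{Convergence Rates of Directional KDE and its Derivatives}
\label{sec:rates}

\subsection{Derivatives of the Directional KDE}

For $\by\in\Omega_q$, set
\[
r=\frac{1-\bx^T\by}{h^2}=\frac{\norm{\by-\bx}_2^2}{2h^2},\qquad w=\frac{\bv^T\by}{h},
\]
and define three functions of $\by$, indexed by $(\bx,\bv,h)$:
\[
g_0=L(r),\qquad g_1=-wL'(r),\qquad g_2=w^2L''(r)+\bx^T\by\,L'(r).
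\]
If $L$ is twice continuously differentiable and $\phi$ is continuous, the chain rule gives
\begin{equation}
\label{eq:chain}
\partial_{\bv}^m\hat f_h(\bx)=c_hh^{-m}P_ng_m,\qquad
\partial_{\bv}^mS_h\phi(\bx)=c_hh^{-m}\int_{\Omega_q}g_m\phi\,d\omega_q.
\end{equation}

There is a second way to differentiate $S_h\phi$, and it is the key to the proof. Let $\bY$ have the density $c_hg_0$, that is, the kernel centered at $\bx$. Rotations preserve $\omega_q$ and inner products, so the substitution $\by\mapsto R_t\by$ yields
\begin{equation}
\label{eq:rotate}
S_h\phi(R_t\bx)=\E\,\phi(R_t\bY).
\end{equation}
The law of $\bY$ does not depend on $t$. Thus all derivatives in $t$ fall on $\phi$, and no negative power of $h$ appears.

\subsection{Assumptions}

Extend $f$ to $\R^{q+1}\setminus\{\bm0\}$ by $f(\bz)=f(\bz/\norm{\bz}_2)$. The following conditions are implied by those with the same labels in \citet{ZC2021}.\footnote{Their (D2') also has conditions on the first powers of $L$, $L'$, and $L''$; we use only the conditions on the squares. As they do after stating (K1), we take the envelope of the bounded class $\cK$ to be constant.}
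\begin{itemize}
\item \textbf{(D1)} The extension of $f$ is three times continuously differentiable.
\item \textbf{(D2')} The kernel $L:[0,\infty)\to[0,\infty)$ is twice continuously differentiable and not identically zero. Moreover, $\int_0^\infty L^{(j)}(r)^2r^\ell\,dr<\infty$ for $j=0,1,2$ and all integers $\ell\geq0$.
\item \textbf{(K1)} Let $K(\bz)=L(\norm{\bz}_2^2/2)$. Let $\cK$ be the class of functions $\by\mapsto(D^\tau K)((\bx-\by)/h)$ on $\Omega_q$, where $\bx\in\Omega_q$, $h>0$, and $D^\tau$ is a partial derivative of order at most two. There are constants $C_\cK,A,\vartheta$ such that $\cK$ is uniformly bounded by $C_\cK$ and is covered by at most $(A/\epsilon)^\vartheta$ balls of radius $\epsilon C_\cK$ in $L_2(Q)$, for every probability measure $Q$ and $0<\epsilon<1$.
\end{itemize}

Let $p_{\bx}$ be the cubic Taylor polynomial of $f$ at $\bx$. Under (D1), for every $a>0$ there is $b<\infty$ such that
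\begin{equation}
\label{eq:taylor}
|f(\by)-p_{\bx}(\by)|\leq a\norm{\by-\bx}_2^3+b\norm{\by-\bx}_2^4
\end{equation}
for all $\bx,\by\in\Omega_q$. Indeed, the third derivatives are uniformly continuous near $\Omega_q$, so the first term suffices when $\norm{\by-\bx}_2$ is small. A large $b$ covers the remaining pairs. The $O(h^2)$ bias of the Hessian calls for the endpoint case.
\begin{itemize}
\item \textbf{(D1+)} Inequality \eqref{eq:taylor} holds with $a=0$ and some $b<\infty$, for all $\by\in\Omega_q$.
\end{itemize}
We impose (D1+) either \emph{at $\bx$}, or \emph{uniformly} with one $b$ for all $\bx$. It holds uniformly if $f$ has four continuous derivatives. It is precisely the remainder bound that \citet{ZC2021} use when deriving Result~3 in the proof of their Theorem~2, but it does not follow from (D1).

\subsection{Pointwise Consistency}

\begin{theorem}
\label{thm:pw}
Assume (D1) and (D2'), and fix $\bx\in\Omega_q$. As $n\to\infty$ and $h\to0$,
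\[
\grad\hat f_h(\bx)-\grad f(\bx)=O(h^2)+O_P\left(\sqrt{\frac{1}{nh^{q+2}}}\right).
\]
If (D1+) holds at $\bx$, then also
\[
\cH\hat f_h(\bx)-\cH f(\bx)=O(h^2)+O_P\left(\sqrt{\frac{1}{nh^{q+4}}}\right).
\]
Without (D1+), the last display holds with $o(h)$ in place of $O(h^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:pw}. It applies \eqref{eq:rotate} to the Taylor polynomial of $f$. The Taylor remainder and the variance are bounded through \eqref{eq:chain} by taking absolute values.

\subsection{Uniform Consistency}

\begin{theorem}
\label{thm:unif}
Assume (D1), (D2'), and (K1). As $h\to0$ and $nh^q/|\log h|\to\infty$,
\[
\sup_{\bx\in\Omega_q}\norm{\cD^m\hat f_h(\bx)-\cD^mf(\bx)}_{\max}=O(h^2)+O_P\left(\sqrt{\frac{|\log h|}{nh^{q+2m}}}\right)
\]
for $m=0,1$, and also for $m=2$ if (D1+) holds uniformly. Without (D1+), the case $m=2$ holds with $o(h)$ in place of $O(h^2)$.
\end{theorem}

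The proof is in Appendix~\ref{app:unif}. Since the theorem already allows an error of order $h^2$, it is enough to cover the functions $g_m$ at the single scale $h^{q+4}$. The logarithm of the size of this cover is the factor $|\log h|$.

\begin{remark}
\label{rem:noVC}
For $m=0,1$, Theorem~\ref{thm:unif} holds without (K1), because a grid of pairs $(\bx,\bv)$ provides the cover. See the end of Appendix~\ref{app:unif}.
\end{remark}

\subsection{Insufficiency of Three Derivatives}

Under (D1) alone, the term $o(h)$ cannot be replaced by $O(h^\gamma)$ for any $\gamma>1$.

\begin{proposition}
\label{prop:counter}
Assume (D2'). Fix $\bx\in\Omega_q$ and $0<\alpha<1$, and let $f(\by)$ be the density on $\Omega_q$ proportional to $\norm{\by-\bx}_2^{3+\alpha}$. Then (D1) holds, and for every unit tangent vector $\bv$ and all small $h$,
\[
\bv^T\left[\E\,\cH\hat f_h(\bx)-\cH f(\bx)\right]\bv\geq ch^{1+\alpha}.
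\]
For $h=n^{-1/(q+8)}$, both the pointwise and the uniform Hessian rates with bias $O(h^2)$ fail.
\end{proposition}

The proof, in Appendix~\ref{app:counter}, is another application of \eqref{eq:rotate}.

\section{Conclusion}

We have derived the rates for the directional KDE, its gradient, and its Hessian from one argument that treats the three orders together. The correction to the Hessian rate has no effect on the mode consistency argument of \citet{ZC2021}, which needs only that the Hessian bias vanish uniformly. We have not revisited that argument or their analysis of the mean shift iteration. Our method depends on symmetry, so it does not recover the results of \citet{BP2026} on general manifolds.

\appendix
\section{Proofs of Lemmas and Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:pw}}
\label{app:pw}

We first check that each $g_m$ behaves like a bump of height one and width $h$.

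\begin{lemma}[Size of the Kernel]
\label{lem:size}
Under (D2'), $ch^{-q}\leq c_h\leq Ch^{-q}$, and
\begin{equation}
\label{eq:size}
\int_{\Omega_q}|g_m(\by)|^k\norm{\by-\bx}_2^s\,\omega_q(d\by)\leq Ch^{q+s}
\end{equation}
for $m=0,1,2$, $k=1,2$, and $0\leq s\leq4$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|L|$, $|L'|$, and $|L''|$ have finite moments of all orders. Hence $(1+r)^\ell L$ and $(1+r)^\ell L'$ have integrable derivatives, so they are bounded for every $\ell$.

Let $\theta$ be the angle between $\bx$ and $\by$, and let $\sigma=h^{-1}\sin\theta=\sqrt{r(2-h^2r)}$. Then $|w|\leq\sigma\leq\sqrt{2r}$ and $\norm{\by-\bx}_2=h\sqrt{2r}\geq2\theta/\pi$. A function of $\theta$ is integrated over $\Omega_q$ against
\[
\bar\omega_{q-1}\sin^{q-1}\theta\,d\theta=\bar\omega_{q-1}h^q\sigma^{q-2}\,dr.
\]
The decay of $L$ and $L'$ gives $|g_m|^kr^{s/2}\leq C(1+\theta/h)^{-q-1}+C\sigma^{2k}|L''(r)|^kr^{s/2}$. Integrate the first term in $\theta$ and the second in $r$. Since $2k+q-2>0$, the left side of \eqref{eq:size} is at most
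\[
Ch^s\int_0^\infty\frac{\theta^{q-1}\,d\theta}{(1+\theta/h)^{q+1}}
+Ch^{q+s}\int_0^\infty|L''(r)|^kr^{(s+2k+q-2)/2}\,dr\leq Ch^{q+s}.
\]
In particular, $c_h^{-1}\leq Ch^q$. Conversely, $L\geq c$ on some interval $[r_1,r_2]$ with $0<r_1<r_2$. On this interval $r_1\leq\sigma^2\leq2r_2$ for small $h$, so
\begin{equation}
\label{eq:band}
c_h^{-1}\geq\int_{\{r_1\leq r\leq r_2\}}g_0\,d\omega_q\geq ch^q.
\end{equation}
This proves the lemma.
\end{proof}

\begin{lemma}[Bias]
\label{lem:bias}
Assume (D1) and (D2'). If \eqref{eq:taylor} holds at $\bx$ for all $\by\in\Omega_q$, then for $m=0,1,2$,
\[
\left|\partial_{\bv}^m(S_hf-f)(\bx)\right|\leq C\left(h^2+ah^{3-m}+bh^{4-m}\right).
\]
\end{lemma}

\begin{proof}
Fix $\bx,\bv$ and write $f=p+\rho$ with $p=p_{\bx}$. The derivatives of $\rho$ up to order three vanish at $\bx$. By \eqref{eq:chain} and Lemma~\ref{lem:size},
\[
\left|\partial_{\bv}^m(S_h\rho-\rho)(\bx)\right|\leq c_hh^{-m}\int_{\Omega_q}|g_m\rho|\,d\omega_q\leq C\left(ah^{3-m}+bh^{4-m}\right).
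\]
For the polynomial, differentiating \eqref{eq:rotate} gives
\[
\partial_{\bv}^m(S_hp-p)(\bx)=\E\,u(\bY)-u(\bx),\qquad\text{where } u(\by)=\frac{d^m}{dt^m}p(R_t\by)\Big|_{t=0}.
\]
Here $u$ is a polynomial of degree at most three whose coefficients are bounded uniformly in $(\bx,\bv)$. By Taylor's theorem on the unit ball,
\[
|\E\,u(\bY)-u(\bx)|\leq C\norm{\E\bY-\bx}_2+C\,\E\norm{\bY-\bx}_2^2.
\]
The law of $\bY$ is invariant under $\by\mapsto2(\bx^T\by)\bx-\by$, so $\E\bY$ is a multiple of $\bx$. Therefore,
\[
\norm{\E\bY-\bx}_2=\E(1-\bx^T\bY)=\tfrac12\E\norm{\bY-\bx}_2^2\leq Ch^2,
\]
where the last step is Lemma~\ref{lem:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pw}]
Lemma~\ref{lem:bias} with $a=1$ bounds the bias by $O(h^2)$ for $m\leq1$. For $m=2$, it gives $O(h^2)$ under (D1+), where $a=0$. Under (D1) alone it gives $o(h)$, since $a$ can be taken arbitrarily small.

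By \eqref{eq:chain} and Lemma~\ref{lem:size}, the variable $\partial_{\bv}^m\hat f_h(\bx)$ has mean $\partial_{\bv}^mS_hf(\bx)$ and variance at most
\begin{equation}
\label{eq:var}
\frac{c_h^2\norm{f}_\infty}{nh^{2m}}\int_{\Omega_q}g_m^2\,d\omega_q\leq\frac{C}{nh^{q+2m}}.
\end{equation}
Apply Chebyshev's inequality to the finitely many $\bv\in V_{\bx}$, and conclude by \eqref{eq:polar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}
\label{app:unif}

\begin{lemma}[Deviation Bound]
\label{lem:dev}
Let $\cG$ be a countable class of measurable functions $g:\Omega_q\to[0,1]$ with $Pg\leq\mu$. Suppose that $\cG$ is covered by at most $N$ balls of radius $\delta$ in $L_1(Q)$, for every probability measure $Q$. Then, for $0<\lambda\leq\frac12$,
\[
\mathbb{P}\left(\sup_{g\in\cG}|P_ng-Pg|>6(\lambda\mu+\delta)\right)\leq2Ne^{-n\lambda^2\mu}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sup_g\left\{|P_ng-Pg|-\lambda(P_ng+Pg)\right\}$. Since $P_ng+Pg\leq2\mu+|P_ng-Pg|$, we have $\sup_g|P_ng-Pg|\leq2Z+4\lambda\mu$. The event in question thus implies $Z>\lambda\mu+3\delta$. By Markov's inequality, it suffices to show that $\E e^{n\lambda Z}\leq2Ne^{3n\lambda\delta}$.

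Take an independent copy $\bX_1',\dots,\bX_n'$ of the sample and independent uniform signs $\varepsilon_i$. By Jensen's inequality, replacing $P$ with the empirical measure of the copy can only increase $\E e^{n\lambda Z}$. Swapping $\bX_i$ and $\bX_i'$ whenever $\varepsilon_i=-1$ preserves the joint law. Hence $\E e^{n\lambda Z}\leq\E\sup_ge^{W(g)}$, where
\[
W(g)=\lambda\left|\sum_{i=1}^n\varepsilon_i\left[g(\bX_i)-g(\bX_i')\right]\right|-\lambda^2\sum_{i=1}^n\left[g(\bX_i)+g(\bX_i')\right].
\]
Condition on both samples. Every $[0,1]$-valued function $g$ satisfies $\E_\varepsilon e^{W(g)}\leq2$, because $e^{|t|}\leq e^t+e^{-t}$, $\cosh t\leq e^{t^2/2}$, and $(s-t)^2\leq s+t$ for $s,t\in[0,1]$.

Now cover $\cG$ with $Q$ equal to the empirical measure of all $2n$ points, and truncate the centers to $[0,1]$. Replacing $g$ by its center changes $W(g)$ by at most $2n\delta(\lambda+\lambda^2)\leq3n\lambda\delta$. Summing over the centers gives $\E_\varepsilon\sup_ge^{W(g)}\leq2Ne^{3n\lambda\delta}$.
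\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
The bias bounds in the proof of Theorem~\ref{thm:pw} are now uniform in $(\bx,\bv)$, because $a$ and $b$ do not depend on $\bx$. It remains to bound $\partial_{\bv}^m(\hat f_h-S_hf)$.

With $\bz=(\bx-\by)/h$, we have
\[
g_0=K(\bz),\qquad g_1=\bv^T\nabla K(\bz),\qquad g_2=\bv^T\nabla\nabla K(\bz)\bv-h\,\bx^T\nabla K(\bz).
\]
So each $g_m$ is a linear combination of at most $J=(q+1)(q+2)$ members of $\cK$, with coefficients in $[-1,1]$. Let $\cG$ consist of the positive and negative parts of $g_m/(2JC_\cK)$, over all $m$ and $(\bx,\bv)$. By continuity, we may restrict $(\bx,\bv)$ to a countable dense set.

Take $\delta=h^{q+4}$. Round each coefficient to a grid of mesh $\delta$, and replace each member of $\cK$ by its center from (K1) with $\epsilon=\delta$. This moves $g_m$ by at most $2JC_\cK\delta$ in $L_1(Q)$. Taking positive or negative parts does not increase distances. Thus, for some constants $\nu$ and $C_1$, Lemma~\ref{lem:dev} applies with
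\[
N\leq2(3/\delta)^J(A/\delta)^{J\vartheta}\leq h^{-\nu},\qquad\mu=C_1h^q,\qquad\lambda=\sqrt{\frac{(\nu+1)|\log h|}{n\mu}}.
\]
The value of $\mu$ comes from \eqref{eq:size}, and $\lambda\to0$ by the bandwidth condition. By \eqref{eq:chain}, with probability at least $1-2h$,
\[
\sup_{\bx,\bv}\left|\partial_{\bv}^m(\hat f_h-S_hf)(\bx)\right|\leq Ch^{-q-m}(\lambda\mu+\delta)\leq C\sqrt{\frac{|\log h|}{nh^{q+2m}}}+Ch^2.
\]
The theorem follows from \eqref{eq:polar}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:noVC}]
Condition (K1) served only to bound the functions $g_m$ and to cover them at scale $\delta$ by $h^{-\nu}$ balls. The decay of $L$ and $L'$ already bounds $g_0$ and $g_1$. Moreover, $L$ is Lipschitz, and $L'$ is $\frac12$-H\"older because $L''$ is square integrable.

Moving $(\bx,\bv)$ by $\epsilon\leq1$ changes $r$ by at most $\epsilon/h^2$ and $w$ by at most $\epsilon/h$. Since $|w|\leq1/h$, it changes $g_0$ and $g_1$ by at most $C\sqrt\epsilon/h^2$ in the supremum norm. A net of mesh $\epsilon=ch^4\delta^2$, with at most $(C/\epsilon)^{2q+2}$ pairs, therefore gives the required cover.
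\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\begin{proof}
The function $\bz\mapsto\norm{\bz}_2^{3+\alpha}$ is three times continuously differentiable, and these derivatives vanish at $\bm0$. Hence (D1) holds and $\cH f(\bx)=0$.

Write $f(\by)=\kappa s^\beta$ with $\kappa>0$, $s=1-\bx^T\by$, and $\beta=(3+\alpha)/2\in(\frac32,2)$. Since $\bx^TR_t\by=\bx^T\by\cos t-\bv^T\by\sin t$ and $s\leq2$, for $\by\neq\bx$ we have
\[
\frac{d^2}{dt^2}f(R_t\by)\Big|_{t=0}=\kappa\beta\left[(\beta-1)s^{\beta-2}(\bv^T\by)^2+s^{\beta-1}(1-s)\right]\geq\kappa\beta\left(s^{\beta-1}-2s\right).
\]
Evaluate this at $\by=\bY$. Lemma~\ref{lem:size} and \eqref{eq:band} give $\E s\leq Ch^2$ and $\mathbb{P}(s\geq r_1h^2)\geq c$. By \eqref{eq:rotate},
\[
\partial_{\bv}^2S_hf(\bx)\geq ch^{2\beta-2}-Ch^2=ch^{1+\alpha}-Ch^2,
\]
which proves the lower bound.

If $h=n^{-1/(q+8)}$, then $nh^{q+4}=h^{-4}$, so $nh^{q+4}/|\log h|\to\infty$. By \eqref{eq:var},
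\[
\bv^T\left[\cH\hat f_h(\bx)-\cH f(\bx)\right]\bv\geq ch^{1+\alpha}-O_P(h^2).
\]
Either rate with bias $O(h^2)$ would make the left side $O_P\big(h^2\sqrt{|\log h|}\big)$. This is impossible because $\alpha<1$.
\end{proof}

\end{document}
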